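\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A primal-dual algorithm with one linesearch per term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the primal-dual linesearch of Malitsky and Pock can be run separately for each term of $g(x)+\sum_{i=1}^n f_i(K_ix)$, with steps that rise and fall independently. We show that it can, if a step is treated as a length of time and terms with long steps are called less often. The method needs no operator norms. It reaches accuracy $\e$ after $O(\sqrt n\n{K_i}/\e)$ calls to term $i$, plus a logarithmic overhead, however large the other operators are. Rejected trials are included in this count. Acceleration also works term by term, so that costs of order $1/\e$ and $1/\sqrt\e$, or $1/\sqrt\e$ and $\log(1/\e)$, coexist in one run. Further terms may be given by subgradients. Each of them is called at the optimal rate for its own unknown H\"older smoothness. A lower bound shows that deterministic methods cannot in general avoid the factor $\sqrt n$.
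\end{abstract}

\bigskip

This work concerns the linesearch that Malitsky and Pock~\cite{MP} designed for the primal-dual algorithm (PDA) of~\cite{CP}. Their method, PDAL, minimizes $g(x)+f(Kx)$ without knowing $\n K$. It accepts a step $\tau$ when the dual update $y\mapsto y^+$ satisfies
\[
\sqrt\beta\,\tau\n{K^*y^+-K^*y}\le\delta\n{y^+-y}.
\]
In applications $f(Kx)$ is usually a sum of unlike terms $f_i(K_ix)$, such as a data term, a regularizer and some constraints. The test returns one step for all of them. Can every term run its own linesearch instead?

A common step is wasteful in two ways. First, an expensive operator of small norm is applied as often as the operator of largest norm requires. Second, the acceleration that is available for smooth $f$ is lost for all terms as soon as one of them is nonsmooth. Fixed diagonal steps~\cite{PC} still call every term in every iteration. Variable steps are covered by variable metric theory only under summability conditions~\cite{CV}, and without some restriction PDA can diverge (Remark~\ref{rem:div}).

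Our starting point is that the ergodic rate in~\cite{MP} is governed by the sum of the steps, which thus plays the role of time. We let every term divide a common time axis into its own steps, accepted by the test above. At time $T$ the gap is $O(1/T)$, and term $i$ has been called $O(\sqrt n\n{K_i}T+n\log T)$ times. When a term rejects a step, the faster terms must repeat their work on that interval. A simple rule for increasing the steps keeps the total length of all repetitions below $2T$, whatever the number of terms.

If $g$ or some of the $f_i^*$ are strongly convex, each term gets the accelerated rate that it would have alone. We also allow terms given by a subgradient oracle. Up to a logarithmic overhead, such a term obeys the bound of Nesterov's universal method~\cite{Nes} applied to that term alone with accuracy $\e/n$. A universal method applied to the whole sum calls every term equally often, and its bound is the sum of the individual ones~\cite{Gri}.

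The closest earlier work is the multi-timescale method of Zhang and Jaillet~\cite{ZJ}. It already uses one proximal center per dual block and averages the primal iterates over the period of a block, and we use both devices. There the periods are constants chosen in advance, and the steps are computed from bounds on the operators. Separate oracle bounds of different orders are the aim of sliding~\cite{Lan,LO}, which was extended to any number of terms in~\cite{KB}. These methods nest one loop per term, with lengths computed from Lipschitz constants. Stochastic PDA~\cite{CERS} samples blocks with unequal probabilities. It needs their norms, and its guarantees hold in expectation.

Among adaptive methods, that of~\cite{LL} has a single step size, and the distributed methods~\cite{ADT,CKS} reconcile local steps, for instance by taking minima. Projective splitting~\cite{JE} does permit independent steps and backtracking, but without a bound for each term that is independent of the others. We know of no earlier method that finds such bounds by itself for an arbitrary number of terms.

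Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ls} contains the basic algorithm, its convergence and its cost. Strong convexity is treated in Section~\ref{sec:acc}, and terms with a subgradient oracle in Section~\ref{sec:gen}. Section~\ref{sec:low} gives the lower bound.

\section{Preliminaries}\label{sec:pre}

Let $X,Y_1,\dots,Y_n$ be Euclidean spaces. Our problem is
\begin{equation}\label{saddle}
\min_{x}\max_{y}\ \mathcal L(x,y):=g(x)+\sum_{i=1}^n\ell_i(x,y_i),
\qquad \ell_i(x,y_i)=\lr{K_ix,y_i}-f_i^*(y_i),
\end{equation}
where
\begin{itemize}
\item $K_i\colon X\to Y_i$ is linear, with unknown norm $L_i=\n{K_i}$;
\item $g$ and $f_i$ are proper, convex and lower semicontinuous, and $f_i^*$ is the conjugate of $f_i$.
\end{itemize}
The primal objective is $F(x)=g(x)+\sum_if_i(K_ix)$. Throughout, $u\in\dom g$ and $v\in\prod_i\dom f_i^*$ are arbitrary reference points, and
\[
\G_{u,v}(x,y)=\mathcal L(x,v)-\mathcal L(u,y).
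\]
This gap is convex in $(x,y)$. If $(u,v)$ is a saddle point, it is nonnegative and equals the gap used in~\cite{MP}. Moreover, $F(x)-F(u)\le\sup_v\G_{u,v}(x,y)$.

We use the standard three-point inequality. If $\varphi$ is $\gamma$-strongly convex, $\gamma\ge0$, and $y^+=\prox_{\sigma\varphi}(y+\sigma c)$, then for all $w$
\begin{equation}\label{prox}
\sigma\bigl(\varphi(y^+)-\varphi(w)-\lr{c,y^+-w}\bigr)
\le\tfrac12\n{y-w}^2-\tfrac{1+\sigma\gamma}2\n{y^+-w}^2-\tfrac12\n{y^+-y}^2.
\end{equation}
For a single term, PDA reads
\[
y^{k+1}=\prox_{\sigma f^*}\bigl(y^k+\sigma K(2x^k-x^{k-1})\bigr),\qquad
x^{k+1}=\prox_{\tau g}(x^k-\tau K^*y^{k+1}).
\]

\begin{remark}\label{rem:div}
A dual block of PDA cannot vary its step freely, even among safe values. Take $g=f^*=0$ on $\mathbb R$ and $K=\tau=1$. Then $x^k-x^{k-1}=-y^k$, so an iteration multiplies $(x,y)^\top$ by
\[
M(\sigma)=\begin{pmatrix}1-\sigma&\sigma-1\\ \sigma&1-\sigma\end{pmatrix}.
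\]
The matrix $M(1/2)M(0)^8$ has trace $-3$. Hence $M(1/2)M(\sigma)^8$ has spectral radius greater than $1$ for small $\sigma>0$. These periodic steps give unbounded iterates, although $\tau\sigma_k\n K^2\le1/2$ for all $k$.
\end{remark}

\section{Linesearch}\label{sec:ls}

Algorithm~\ref{alg} states the method. Time starts at $t_0>0$ and is divided into \emph{stages} $[S,2S)$, where $S=t_0,2t_0,4t_0,\dots$ Term $i$ owns a step $\tau_i$, a dual variable $y_i$ and a center $\xi_i\in X$. The vector $z$ accumulates the integral of the primal iterate over time.

\begin{algorithm}[!ht]
\caption{\textit{Primal-dual algorithm with one linesearch per term}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Take $x^0\in X$, $y_i^0\in Y_i$, $t_0>0$, $\beta_i>0$ and $\delta\in(0,1)$. Let $q$ be the least power of two with $q\ge4n$. Put $S=t_0$, $z=t_0x^0$, $\xi_i=x^0$, $y_i=y_i^0$, $\tau_i=t_0/q$.
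\STATE \textbf{Main iteration:} Run $\textsc{Advance}(S,S)$. Then double $S$ and all $\tau_i$.
\medskip
\STATE \textbf{Procedure} $\textsc{Advance}(s,\tau)$, which covers the interval $[s,s+\tau)$:
\STATE 1. A term with $2\tau_i\le\min\{\tau,S/q\}$ may double $\tau_i$, if in this stage it has been tested at least $q$ times since $\tau_i$ last changed. Save all $\xi_i$, $y_i$ and $z^{\rm old}=z$.
\STATE 2. Let $A=\{i:\tau_i=\tau\}$. If $\tau_i<\tau$ for some $i$, run $\textsc{Advance}(s,\tau/2)$ and then $\textsc{Advance}(s+\tau/2,\tau/2)$. Otherwise make the \emph{primal step}
\begin{equation}\label{primal}
x=\argmin_{x'}\Bigl\{g(x')+\sum_{i=1}^n\Bigl(\lr{K_i^*y_i,x'}+\frac{\n{x'-\xi_i}^2}{2n\tau_i}\Bigr)\Bigr\},\qquad z:=z+\tau x.
\end{equation}
\STATE 3. \textbf{Linesearch:}
\STATE \quad 3.a. Put $\bar x=(z-z^{\rm old})/\tau$. For $i\in A$ compute
\begin{equation}\label{dual}
y_i^+=\prox_{\beta_i\tau f_i^*}(y_i+\beta_i\tau K_i\bar x),\qquad
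\xi_i^+=\bar x-n\tau(K_i^*y_i^+-K_i^*y_i).
\end{equation}
\STATE \quad 3.b. For $i\in A$ test whether
\begin{equation}\label{test}
\sqrt{n\beta_i}\,\tau\n{K_i^*y_i^+-K_i^*y_i}\le\delta\n{y_i^+-y_i}.
\end{equation}
\STATE \quad If no test fails, set $(\xi_i,y_i):=(\xi_i^+,y_i^+)$ for $i\in A$ and return. Otherwise halve $\tau_i$ for the terms that failed, restore $z$ and all $\xi_i,y_i$ to the saved values, and go to 2.
\end{algorithmic}
\end{algorithm}

The steps $\tau_i$ and the counts of tests are never restored. The recursion is the subcycling of adaptive mesh refinement~\cite{BO}, and the return to a saved state resembles rollback in optimistic simulation~\cite{Jef}.

\begin{remark}
The primal step is one evaluation of $\prox_{\lambda g}$, where $\lambda$ is the harmonic mean of the $\tau_i$. We store $K_i^*y_i$ together with $y_i$. After initialization, term $i$ is then accessed only when it is tested, and a test costs one application each of $K_i$, $K_i^*$ and the proximal map of $f_i^*$. We therefore measure the cost of a term by its number of tests. Only calls with $A\ne\emptyset$ need a saved state, so at most $n$ copies are kept at a time.
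\end{remark}

\begin{remark}
For $n=1$ and a constant step, eliminating $\xi$ gives PDA with extrapolation in the dual variable. With variable steps it gives an extrapolation of the kind used in~\cite{HA}. Unlike in PDAL, a rejection repeats the primal step as well.
\end{remark}

We first bound the work in one stage. The lemma does not depend on the form of the test, and we will use it again later.

\begin{lemma}\label{lem:cost}
Suppose that in the stage $[S,2S)$ term $i$ passes its test whenever $S/\tau\ge m_i(S)$, where $m_i$ is nondecreasing. Put $M_i=\max\{q,2m_i(S)\}$. Then:
\begin{description}
\item[(i)] $S/M_i\le\tau_i\le S/q$ throughout the stage;
\item[(ii)] the stage terminates;
\item[(iii)] it contains at most $3M_i$ tests of term $i$ and at most $3\max_iM_i$ primal steps.
\end{description}
\end{lemma}

\begin{proof}
(i) The ratio $S/\tau_i$ is a power of two. It starts at $q$, never falls below $q$, and is preserved from one stage to the next. It increases only after a failed test, when it is less than $m_i(S)$, and then it doubles.

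(ii) A call of length $\tau$ does not alter steps larger than $\tau$, and it cannot raise a step above $\tau$. It makes further calls only if $\tau/2\ge\tau_i$ for some $i$. By (i), all calls have length at least $S/\max_iM_i$, so the depth of the recursion is bounded. Call one execution of Steps 2 and 3 an \emph{attempt}. A rejected attempt removes a term from $A$, and inner calls cannot add one. Thus every call makes at most $n+1$ attempts.

(iii) Let $W$ be the total length of all primal steps in the stage, including discarded ones. By induction on the depth, the primal steps made during an attempt of length $\tau$ have total length $\tau$ plus the lengths of the rejected attempts inside it. Hence
\begin{equation}\label{waste}
W\le S+\sum_iW_i,
\end{equation}
where $W_i$ is the total length of the attempts in which term $i$ fails its test.

During an attempt with $i\in A$, the step $\tau_i$ stays equal to the length of that attempt. Therefore two attempts with $i\in A$ are never nested, and
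\begin{equation}\label{disjoint}
\text{the lengths of all tests of term $i$ sum to at most $W$.}
\end{equation}
An optional doubling raises the step by $\tau_i$ and follows $q$ tests of length $\tau_i$. Different doublings follow different tests. By \eqref{disjoint}, the total increase of $\tau_i$ within the stage is at most $W/q$. The total decrease is $W_i/2$, and the initial value is at most $S/q$. Since $\tau_i$ stays positive,
\[
W_i\le\frac{2(S+W)}q\le\frac{S+W}{2n}.
\]
Now \eqref{waste} gives $W\le3S$. The bound on the tests follows from \eqref{disjoint} and (i). The bound on the primal steps follows from the lower bound on the length of a call.
\end{proof}

For the test \eqref{test} we may take
\begin{equation}\label{m1}
m_i(S)=\sqrt{n\beta_i}\,L_iS/\delta.
\end{equation}

Now delete all rejected attempts, with everything inside them. The remaining primal steps define a piecewise constant function $x(t)$ on $[t_0,\infty)$. For each $i$, the remaining attempts with $i\in A$ partition this half-line. Indeed, in an accepted attempt of length $\tau$, a term with $\tau_i\le\tau$ either belongs to $A$ or enters both inner calls with $\tau_i\le\tau/2$.

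We call these intervals the \emph{accepted steps} of term $i$. On such an interval $I$, the data $\tau_i,\xi_i,y_i$ in \eqref{primal} are constant, $\tau_i=|I|$, and $\bar x$ is the mean of $x(t)$ over $I$. We set $y_i(t)=y_i^+$ for $t\in I$. A \emph{node} is a time at which all terms begin an accepted step. Every $2^rt_0$ is a node. Put
\[
E_i=\frac1{2n}\n{\xi_i-u}^2+\frac1{2\beta_i}\n{y_i-v_i}^2,
\]
and let $E(T)$ be the value of $\sum_iE_i$ at a node $T$.

\begin{lemma}\label{lem:energy}
For an accepted step $I$ of term $i$, let
\[
d_{i,I}=\frac1{2n|I|}\int_I\n{x(t)-\xi_i}^2dt+\frac{1-\delta^2}{2\beta_i}\n{y_i^+-y_i}^2.
\]
Then any two nodes $T'<T$ satisfy
\begin{equation}\label{energy}
E(T)+\int_{T'}^T\G_{u,v}(x(t),y(t))\,dt+\sum_i\sum_{I\subset[T',T)}d_{i,I}\le E(T').
\end{equation}
\end{lemma}

\begin{proof}
With the data in force at time $t$, define
\[
p_i(t)=K_i^*y_i+\frac{x(t)-\xi_i}{n\tau_i},\qquad w_i(t)=\lr{p_i(t),x(t)-u}.
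\]
By \eqref{primal}, $-\sum_ip_i(t)\in\partial g(x(t))$. Thus
\begin{equation}\label{balance}
g(x(t))-g(u)+\sum_iw_i(t)\le0.
\end{equation}
Fix an accepted step $I$ of term $i$, of length $\tau$. We have
\[
2\lr{x-\xi_i,x-u}=\n{x-u}^2-\n{\xi_i-u}^2+\n{x-\xi_i}^2.
\]
Jensen's inequality for the first square gives
\[
\int_Iw_i\ge\tau\lr{K_i^*y_i,\bar x-u}+\frac{\n{\bar x-u}^2-\n{\xi_i-u}^2}{2n}+\frac1{2n\tau}\int_I\n{x-\xi_i}^2.
\]
Write $c=K_i^*y_i^+-K_i^*y_i$. By \eqref{dual},
\[
\frac1{2n}\n{\xi_i^+-u}^2=\frac1{2n}\n{\bar x-u}^2-\tau\lr{c,\bar x-u}+\frac{n\tau^2}2\n c^2,
\]
and therefore
\begin{multline}\label{center}
\int_Iw_i\ge\tau\lr{K_i^*y_i^+,\bar x-u}+\frac{\n{\xi_i^+-u}^2-\n{\xi_i-u}^2}{2n}\\
-\frac{n\tau^2}2\n c^2+\frac1{2n\tau}\int_I\n{x-\xi_i}^2.
\end{multline}
Inequality \eqref{prox} with $\sigma=\beta_i\tau$ can be written as
\begin{multline}\label{dualineq}
\tau\lr{K_i^*y_i^+,\bar x-u}\ge\tau\bigl(\ell_i(\bar x,v_i)-\ell_i(u,y_i^+)\bigr)\\
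+\frac{\n{y_i^+-v_i}^2-\n{y_i-v_i}^2+\n{y_i^+-y_i}^2}{2\beta_i}.
\end{multline}
The test \eqref{test} says that $n\tau^2\n c^2\le\delta^2\n{y_i^+-y_i}^2/\beta_i$. Let $E_i^+$ be the value of $E_i$ after the step. As $\ell_i(\cdot,v_i)$ is affine, \eqref{center} and \eqref{dualineq} yield
\begin{equation}\label{onestep}
E_i^+-E_i+d_{i,I}+\int_I\bigl(\ell_i(x(t),v_i)-\ell_i(u,y_i(t))\bigr)dt\le\int_Iw_i.
\end{equation}
Sum this over the accepted steps in $[T',T)$ and over $i$, and add the integral of \eqref{balance}.
\end{proof}

Note that \eqref{onestep} holds however $x(t)$ moves inside $I$, and that $E_i$ does not contain $\tau_i$. This is why the terms need not agree on their steps.

\begin{theorem}\label{th:conv}
If \eqref{saddle} has a saddle point and the steps are bounded above, then $(x(t),y(t))$ converges to a saddle point as $t\to\infty$.
\end{theorem}

To enforce a bound $\tau_{\max}=2^jt_0$, $j\ge0$, skip every doubling that would exceed it. The proof of Lemma~\ref{lem:cost} is unchanged if $M_i$ is replaced by $\max\{M_i,S/\tau_{\max}\}$.

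\begin{proof}
By Lemma~\ref{lem:cost}(i) and \eqref{m1}, all steps are at least some $\tau_{\min}>0$, and so are the lengths of the primal steps. Let $\tau_{\max}=2^jt_0$, $j\ge0$, be an upper bound. The endpoints of a step are multiples of its length, so $T_k=k\tau_{\max}$ is a node for every $k\ge1$. Denote the variables at this node by $\xi_i^k,y_i^k$.

Apply \eqref{energy} with a saddle point $(u,v)$. Then $E(T_k)$ is nonincreasing, the sequences $(\xi_i^k)$ and $(y_i^k)$ are bounded, and the $d_{i,I}$ are summable. Hence, along the accepted steps of each term,
\[
\sup_{t\in I}\n{x(t)-\xi_i}\to0,\qquad y_i^+-y_i\to0,\qquad\xi_i^+-\xi_i\to0.
\]
A term makes at most $\tau_{\max}/\tau_{\min}$ steps in $[T_k,T_{k+1})$. It follows that, uniformly on this interval,
\begin{equation}\label{close}
x(t)-\xi_i^k\to0,\qquad y_i(t)-y_i^k\to0\qquad(k\to\infty).
\end{equation}
In particular, $(x(t),y(t))$ has a cluster point $(x^*,y^*)$. We have
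\[
-\sum_ip_i(t)\in\partial g(x(t)),\qquad
K_i\bar x-\frac{y_i^+-y_i}{\beta_i\tau_i}\in\partial f_i^*(y_i(t)),
\]
where $p_i(t)-K_i^*y_i(t)\to0$ and $\bar x-x(t)\to0$. Subdifferentials have closed graphs, so $(x^*,y^*)$ is a saddle point. Now take $(u,v)=(x^*,y^*)$. By \eqref{close}, the nonincreasing sequence $E(T_k)$ has a subsequence that tends to zero. Thus $E(T_k)\to0$, and \eqref{close} completes the proof.
\end{proof}

\begin{theorem}[ergodic rate and cost of each term]\label{th:erg}
Run $r\ge1$ stages of Algorithm~\ref{alg}. Let $T=2^rt_0$, and let $(X_T,Y_T)$ be the mean of $(x(t),y(t))$ over $[t_0,T)$. Then for all $u,v$
\[
\G_{u,v}(X_T,Y_T)\le\frac1{T-t_0}\Bigl(\frac12\n{x^0-u}^2+\sum_i\frac1{2\beta_i}\n{y_i^0-v_i}^2\Bigr).
\]
The number of tests of term $i$, failed and discarded ones included, is at most
\[
\frac6\delta\sqrt{n\beta_i}\,L_iT+24nr.
\]
The number of primal steps is at most the largest of these $n$ bounds.
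\end{theorem}

\begin{proof}
The first claim is \eqref{energy} with $T'=t_0$, combined with the convexity of the gap. For the others, sum $3M_i\le6m_i(S)+3q$ over the stages, using \eqref{m1}, $\sum S<T$ and $q<8n$.
\end{proof}

In PDAL the corresponding bound for every term is of order $\sqrt\beta\n KT$, where $\n K\ge\max_jL_j$. Here the bound for term $i$ involves no other operator.

\section{Acceleration}\label{sec:acc}

Let $g$ be $\gamma$-strongly convex and $f_i^*$ be $\gamma_i$-strongly convex, with known $\gamma,\gamma_i\ge0$. Any of these numbers may be zero. The accelerated methods in~\cite{MP} update the ratio $\beta$ after each iteration. We use explicit functions of time instead:
\[
a(t)=1+\gamma t,\qquad b_i(t)=1/\beta_i+\gamma_it.
\]

\begin{algorithm}[!ht]
\caption{\textit{Accelerated algorithm with one linesearch per term}}\label{alg2}
\begin{algorithmic}
\STATE Run Algorithm~\ref{alg} with three changes.
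\STATE 1. In \eqref{primal}, multiply $\n{x'-\xi_i}^2$ by $a(s_i)$, where $s_i=\tau_i\lfloor s/\tau_i\rfloor$ is the start of the current step of term $i$.
\STATE 2. Put $\sigma=\tau/b_i(s)$ and replace \eqref{dual} by
\[
y_i^+=\prox_{\sigma f_i^*}(y_i+\sigma K_i\bar x),\qquad
\xi_i^+=\bar x-\frac{n\tau}{a(s+\tau)}(K_i^*y_i^+-K_i^*y_i).
\]
\STATE 3. Replace \eqref{test} by
\begin{equation}\label{test2}
n\tau^2\n{K_i^*y_i^+-K_i^*y_i}^2\le a(s+\tau)\,b_i(s)\n{y_i^+-y_i}^2.
\end{equation}
\end{algorithmic}
\end{algorithm}

We share the strong convexity of $g$ equally among the terms. Inequality \eqref{balance} now holds with
\[
w_i(t)=\Bigl\langle K_i^*y_i+\frac{a(s_i)}{n\tau_i}(x(t)-\xi_i),\,x(t)-u\Bigr\rangle+\frac\gamma{2n}\n{x(t)-u}^2.
\]
Consider an accepted step $I=[s,s+\tau)$ of term $i$. Write $a,b$ for $a(s),b_i(s)$, and $a^+=a+\gamma\tau$, $b^+=b+\gamma_i\tau$ for the values at $s+\tau$. On $I$ we have
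\[
w_i\ge\lr{K_i^*y_i,x-u}+\frac{a^+\n{x-u}^2-a\n{\xi_i-u}^2}{2n\tau}.
\]
Integrate, apply Jensen's inequality and complete the square as in \eqref{center}. With $c=K_i^*y_i^+-K_i^*y_i$, this gives
\begin{equation}\label{center2}
\int_Iw_i\ge\tau\lr{K_i^*y_i^+,\bar x-u}+\frac{a^+\n{\xi_i^+-u}^2-a\n{\xi_i-u}^2}{2n}-\frac{n\tau^2}{2a^+}\n c^2.
\end{equation}
Inequality \eqref{prox}, multiplied by $b$, gives
\begin{multline*}
\tau\lr{K_i^*y_i^+,\bar x-u}\ge\tau\bigl(\ell_i(\bar x,v_i)-\ell_i(u,y_i^+)\bigr)\\
+\frac{b^+}2\n{y_i^+-v_i}^2-\frac b2\n{y_i-v_i}^2+\frac b2\n{y_i^+-y_i}^2.
\end{multline*}
By \eqref{test2}, the last term here compensates the last term of \eqref{center2}. So \eqref{onestep} holds without $d_{i,I}$, provided that at time $t$ we put
\[
E_i=\frac{a(t)}{2n}\n{\xi_i-u}^2+\frac{b_i(t)}2\n{y_i-v_i}^2.
\]
Summing as before, we obtain $E(T)+(T-t_0)\G_{u,v}(X_T,Y_T)\le E(t_0)$.

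It remains to count the tests. Since $a$ and $b_i$ are nondecreasing, Lemma~\ref{lem:cost} applies with the nondecreasing function
\[
m_i(S)=\frac{\sqrt n\,L_iS}{\sqrt{a(S)b_i(S)}}
=\frac{\sqrt n\,L_iS}{\sqrt{1/\beta_i+(\gamma_i+\gamma/\beta_i)S+\gamma\gamma_iS^2}}.
\]
Keep any one of the three summands under the root, and sum over $S=t_0,\dots,T/2$. Since $\sum S\le T$ and $\sum\sqrt S\le3\sqrt T$, we arrive at the following theorem, where division by zero means $+\infty$.

\begin{theorem}\label{th:acc}
After $r\ge1$ stages of Algorithm~\ref{alg2}, with $T=2^rt_0$,
\[
\G_{u,v}(X_T,Y_T)\le\frac1{T-t_0}\Bigl(\frac{a(t_0)}2\n{x^0-u}^2+\sum_i\frac{b_i(t_0)}2\n{y_i^0-v_i}^2\Bigr)
\]
for all $u,v$. The number of tests of term $i$ is at most
\begin{equation}\label{count2}
6\sqrt n\,L_i\min\Bigl\{\sqrt{\beta_i}\,T,\ 3\sqrt{\frac T{\gamma_i+\gamma/\beta_i}},\ \frac r{\sqrt{\gamma\gamma_i}}\Bigr\}+24nr.
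\end{equation}
\end{theorem}

Accuracy $\e$ requires $T=O(1/\e)$. In one run, the terms therefore have the following costs:
\[
\begin{array}{c|cc}
&\gamma_i=0&\gamma_i>0\\\hline
\gamma=0&O(1/\e)&O(1/\sqrt\e)\\
\gamma>0&O(1/\sqrt\e)&O(\log(1/\e))
\end{array}
\]
For example, consider $g(x)+\frac12\n{K_1x-b}^2+\n{K_2x}_1$. The matrix $K_1$ is applied $O(1/\sqrt\e)$ times, and only $K_2$ is applied $O(1/\e)$ times. This is the separation of accelerated sliding~\cite{LO}, obtained without either norm.

\section{A more general problem}\label{sec:gen}

We now allow terms that have no simple proximal map:
\begin{equation}\label{general}
\mathcal L(x,y)=g(x)+\sum_{i\le n_0}\ell_i(x,y_i)+\sum_{n_0<i\le n}h_i(x).
\end{equation}
Here $h_i\colon X\to\mathbb R$ is convex, and an oracle returns its value and a subgradient $h_i'$. We assume that
\[
\n{h_i'(x)-h_i'(x')}\le H_i\n{x-x'}^{\nu_i}\qquad(x\ne x')
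\]
for some unknown $H_i$ and $\nu_i\in[0,1]$. The gap is defined by \eqref{general}, and $y,v$ have $n_0$ components.

Take $x^0\in\dom g$ and $y_i^0\in\dom f_i^*$, and set $(x(t),y(t))=(x^0,y^0)$ on $[0,t_0)$. Let $(\tilde X_t,\tilde Y_t)$ be the mean over $[0,t)$. Thus $\tilde X_t=z/t$ at time $t$. A term $h_i$ is evaluated only at this mean. For smooth functions this is the dual proximal step of Lan and Zhou~\cite{LZ}. The tolerance in the test below follows~\cite{Nes}.

\begin{algorithm}[!ht]
\caption{\textit{General algorithm with one linesearch per term}}\label{alg3}
\begin{algorithmic}
\STATE Choose $\e>0$ and run Algorithm~\ref{alg2}. Treat each term $i>n_0$ as follows.
\STATE 1. Put $K_i=\mathrm{Id}$ and start from $y_i=h_i'(x^0)$.
\STATE 2. In Step 3.a put $\tilde x=z^{\rm old}/s$, $\tilde x^+=z/(s+\tau)$ and
\[
y_i^+=h_i'(\tilde x^+),\qquad B=h_i(\tilde x)-h_i(\tilde x^+)-\lr{y_i^+,\tilde x-\tilde x^+}.
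\]
The formula for $\xi_i^+$ is unchanged.
\STATE 3. Use the test
\begin{equation}\label{test3}
\frac{n\tau^2}{2a(s+\tau)}\n{y_i^+-y_i}^2\le sB+\frac{\tau\e}{2n}.
\end{equation}
\end{algorithmic}
\end{algorithm}

The values $h_i(\tilde x)$ and $y_i=h_i'(\tilde x)$ are known from the preceding step, so a test costs one oracle call.

Consider an accepted step of a term $i>n_0$. From $\tau(\bar x-\tilde x^+)=s(\tilde x^+-\tilde x)$ and convexity,
\begin{align*}
\tau\lr{y_i^+,\bar x-u}&=s\lr{y_i^+,\tilde x^+-\tilde x}+\tau\lr{y_i^+,\tilde x^+-u}\\
&\ge sB+(s+\tau)h_i(\tilde x^+)-sh_i(\tilde x)-\tau h_i(u).
\end{align*}
Inequality \eqref{center2} does not depend on how $y_i^+$ is chosen. Together with \eqref{test3}, it shows that $E_i=\frac{a(t)}{2n}\n{\xi_i-u}^2$ satisfies
\[
E_i^+-E_i+(s+\tau)h_i(\tilde X_{s+\tau})-sh_i(\tilde X_s)-\tau h_i(u)\le\int_Iw_i+\frac{\tau\e}{2n}.
\]
Sum these inequalities, and those of Section~\ref{sec:acc} for $i\le n_0$, up to a node $T$. Add the integral of \eqref{balance}, and add $t_0\G_{u,v}(x^0,y^0)$ to both sides. The values of $h_i$ telescope to $T(h_i(\tilde X_T)-h_i(u))$. Jensen's inequality on $[0,T)$ for the remaining terms gives
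\begin{equation}\label{gap3}
\G_{u,v}(\tilde X_T,\tilde Y_T)\le\frac{E(t_0)+t_0\G_{u,v}(x^0,y^0)}T+\frac\e2.
\end{equation}

Next we find when \eqref{test3} must hold. Drop the index $i$. For any $d\in X$, convexity and the H\"older condition imply
\[
h(\tilde x^+)+\lr{y^+,\tilde x-d-\tilde x^+}\le h(\tilde x-d)\le h(\tilde x)-\lr{y,d}+H\n d^{1+\nu}.
\]
Hence $B\ge\lr{y-y^+,d}-H\n d^{1+\nu}$. Put
\[
m=\frac s\tau,\qquad\rho=\frac{ns}{a(s+\tau)m^2},\qquad\eta=\frac\e{2nm},\qquad d=\rho(y-y^+).
\]
Then $B\ge\n d^2/\rho-H\n d^{1+\nu}$, while \eqref{test3} reads $\n d^2/(2\rho)\le B+\eta$. So the test passes if $H\n d^{1+\nu}\le\n d^2/(2\rho)+\eta$. Since
\[
\frac{\n d^2}{2\rho}+\eta\ge\Bigl(\frac{\n d^2}{2\rho}\Bigr)^{\frac{1+\nu}2}\eta^{\frac{1-\nu}2},
\]
it suffices that $H^2(2\rho)^{1+\nu}\le\eta^{1-\nu}$, that is,
\[
m^{1+3\nu}\ge4n^2H^2\e^{\nu-1}\Bigl(\frac s{a(s+\tau)}\Bigr)^{1+\nu}.
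\]
We have $m\ge S/\tau$ and $s/a(s+\tau)\le2S/a(2S)$. Thus Lemma~\ref{lem:cost} applies with
\begin{equation}\label{m3}
m_i(S)=\Bigl[4n^2H_i^2\e^{\nu_i-1}\Bigl(\frac{2S}{a(2S)}\Bigr)^{1+\nu_i}\Bigr]^{\frac1{1+3\nu_i}}.
\end{equation}

\begin{theorem}\label{th:gen}
Let $R\ge t_0\e$, and run $r=\lceil\log_2(2R/(t_0\e))\rceil$ stages of Algorithm~\ref{alg3}. With $T=2^rt_0$, we have $\G_{u,v}(\tilde X_T,\tilde Y_T)\le\e$ for all $u,v$ such that
\[
\frac{a(t_0)}2\n{x^0-u}^2+\sum_{i\le n_0}\frac{b_i(t_0)}2\n{y_i^0-v_i}^2+t_0\G_{u,v}(x^0,y^0)\le R.
\]
The terms $i\le n_0$ obey \eqref{count2}. A term $h_i$ is tested at most
\[
330\Bigl(\frac{nH_iR^{(1+\nu_i)/2}}\e\Bigr)^{\frac2{1+3\nu_i}}+24nr
\]
times. If $\gamma>0$ and $\nu_i=1$, it is also tested at most $\bigl(6\sqrt{2nH_i/\gamma}+24n\bigr)r$ times.
\end{theorem}

\begin{proof}
We have $2R/\e\le T<4R/\e$, so \eqref{gap3} gives the bound on the gap. The count \eqref{count2} uses only Lemma~\ref{lem:cost} and the test of that term, so it remains valid. In \eqref{m3} use $a\ge1$. The exponent $(1+\nu_i)/(1+3\nu_i)$ is at least $1/2$, and therefore
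\[
\sum_Sm_i(S)\le\frac1{1-2^{-1/2}}\bigl[4^{2+\nu_i}n^2H_i^2R^{1+\nu_i}\e^{-2}\bigr]^{\frac1{1+3\nu_i}}.
\]
The stated bound follows from $4^{(2+\nu_i)/(1+3\nu_i)}\le16$ and $96/(1-2^{-1/2})<330$. For the last claim, use $2S/a(2S)\le1/\gamma$ instead.
\end{proof}

The exponent $2/(1+3\nu_i)$ is the optimal one for a single function of this class~\cite{Nes}. The number $R$ serves only to say when to stop. Decreasing $t_0$ adds only logarithmically many stages, so $R$ is essentially a squared distance. A smooth term $f_i(K_ix)$ with a computable gradient may be treated as one of the $h_i$, and then $\gamma_i$ need not be known.

\section{A lower bound}\label{sec:low}

Consider the problems \eqref{saddle} with $\n{K_i}\le L_i$ that have a minimizer in the unit ball, and for which $\prod_i\dom f_i^*$ lies in the unit ball. With $x^0=0$, $y^0=0$ and $\beta_i=1$, Theorem~\ref{th:erg} gives $F(X_T)-\min F\le1/(T-t_0)$. As $\e\to0$, term $i$ thus costs $O(\sqrt nL_i/\e)$.

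We compare this with any deterministic method that knows $g$ and the $f_i$ but sees the operators only through products with $K_i$ and $K_i^*$. The argument adapts a construction of Woodworth and Srebro~\cite{WS} to this oracle.

\begin{theorem}\label{th:low}
Let $J$ be a nonempty set of terms, and $L=\min_{i\in J}L_i$. Suppose that such a method makes at most $N$ products in total with the operators indexed by $J$. Then, in sufficiently high dimension, there is a problem of the above class on which its output $x$ satisfies
\[
F(x)-\min F\ge\frac{L\sqrt{|J|}}{8(N/|J|+1)}.
\]
\end{theorem}

\begin{proof}
Take $g=0$, and $K_i=0$, $f_i=0$ for $i\notin J$. Let $p=\lceil|J|/2\rceil$, $k=\lfloor N/p\rfloor+1$ and $b=(k+1)^{-1/2}$. For $i\in J$ put
\[
K_ix=\frac L2\Bigl(\lr{e_0,x}e_0'+\sum_{j=1}^k\chi_{ij}\lr{e_j-e_{j-1},x}e_j'\Bigr),\qquad
f_i(w)=\frac{\n{w-\frac{Lb}2e_0'}}{\sqrt{|J|}}.
\]
Here $(e_j)$ and $(e_j')$ are orthonormal systems and $\chi_{ij}\in\{0,1\}$. Then $\n{K_i}\le L$, the dual domain lies in the unit ball, and $F$ vanishes at the unit vector $b\sum_je_j$.

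Fix $e_0,e_0'$ in advance. We may assume that exactly $N$ products are made. Divide them into rounds $1,\dots,k$ of $p$ products each, the last round being incomplete. Set $\chi_{ij}=0$ exactly when term $i$ occurs among the first $p-1$ products of round $j$. Choose $e_j,e_j'$ when the $p$th product of round $j$ is requested, or at the output if $j=k$. Take them orthogonal to their predecessors and to all vectors submitted so far, including the current one.

In round $j$, the summands with index above $j$ contribute nothing to any product. The summand $j$ is either absent or already fixed. So all answers can be given consistently, and $\lr{e_k,x}=0$ for the output $x$.

Let $\rho_0=\lr{e_0,x}-b$, $\chi_{i0}=1$, and $\rho_j=\lr{e_j-e_{j-1},x}$ for $j\ge1$. Then $\sum_j\rho_j=-b$, and $\sum_{i\in J}\chi_{ij}\ge|J|/2$ for each $j$. By the Cauchy--Schwarz inequality,
\[
F(x)\ge\frac{Lb}{2\sqrt{|J|}}\sum_{i\in J}\sum_{j=0}^k\chi_{ij}|\rho_j|\ge\frac{L\sqrt{|J|}}{4(k+1)}.
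\]
Finally, $k+1\le2N/|J|+2$.
\end{proof}

With $J=\{i\}$, we see that term $i$ needs at least $L_i/(8\e)-1$ products. Suppose next that the numbers $L_i$ lie in $\kappa$ intervals of the form $[L,2L]$, and let $J$ be the largest of the resulting groups. Then the budget of some term $i$ must be at least $\sqrt{n/\kappa}\,L_i/(16\e)-1$. Hence the leading terms in Theorem~\ref{th:erg} cannot all be improved by more than a factor $O(\sqrt\kappa)$. We do not know whether this factor can be removed.

\section{Conclusion}

The primal-dual linesearch can be run separately for every term of a sum. Each term then pays for its own norm or smoothness, and the others affect its oracle bound only through their number and the initial error. The price is a factor polynomial in $n$, the storage of up to $n$ states, and the repetition of faster steps after a rejection. The ratios $\beta_i$ and the modulus $\gamma$ must still be supplied. Our results are theoretical, and we have not tested the method numerically.

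\end{document}
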